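# A Short Proof of the Oracle Property for Categorial Effect Modifiers in Regular Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive Lasso-type penalties on coefficients and their differences serve to select covariates and to merge the levels of nominal or ordinal effect modifiers. Oelker, Gertheiss and Tutz (2012) showed that the resulting estimate is asymptotically normal and finds the true zeros and ties with probability tending to one. We give a short proof in the same setting. The number of parameters is fixed. The negative log-likelihood is convex and has the usual quadratic expansion, with nonsingular information and asymptotically normal score. The tuning parameter satisfies $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$. Both assertions are read off one chain of two inequalities. The proof needs no limit theorem for minimizers, no optimality conditions and no ordering of categories.

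**Keywords:** Adaptive Lasso, Categorial Predictors, Convexity, Fused Lasso, Oracle Property, Varying-Coefficient Models

## 1 Introduction

A varying-coefficient model (Hastie and Tibshirani, 1993) lets the effect of a covariate $x_j$ depend on a second variable $u_j$. If the effect modifier $u_j$ has levels $1,\dots,k_j$, a generalized linear model (GLM) of this kind has the predictor

$$\eta=\sum_{j=0}^p x_j\sum_{r=1}^{k_j}\beta_{jr}I(u_j=r),\qquad x_0=1,$$

with $q=\sum_jk_j$ parameters. Choosing a model then means deciding which coefficients vanish and which coincide. Both decisions can be left to a penalty that combines the fused Lasso (Tibshirani et al., 2005) with the adaptive weights of Zou (2006).

An estimate has the oracle property if, asymptotically, it makes these decisions correctly and behaves like the maximum likelihood (ML) estimate in the true submodel. Fan and Li (2001) and Zou (2006) established this for penalties on single coefficients. In linear models, Bondell and Reich (2009) treated differences between factor levels, She (2010) studied general penalty matrices, and Gertheiss and Tutz (2012) treated effect modifiers. The GLM version is Proposition 2 of Oelker et al. (2012), the main theoretical result of that report. Viallon et al. (2016) obtained a related result for fusion along a graph.

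This note reproves the result of Oelker et al., for a fixed number of parameters and a convex, regular negative log-likelihood. The customary order is to locate the estimate first and to show afterwards that it lies in the true submodel. We reverse it. Throughout a ball of radius $n^{-1/2}$, projecting onto the true submodel lowers the penalized criterion, and on the submodel the criterion is almost a parabola. These two facts give existence, selection and the limit distribution together.

The ingredients are known. Localization by convexity is taken from Hjort and Pollard (1993). Forcing a constraint by a steep penalty is the principle of exact penalization (Clarke, 1983). The comparison of an estimate with its projection appears in Fan and Li (2001) and, closest to our use of it, in Hejný et al. (2025). Our contribution is the short way of combining them.

Section 2 states the assumptions and results. Section 3 compares the argument with earlier ones, and Section 4 collects some special cases. All proofs are in the Appendix.

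## 2 Penalized Estimation

### 2.1 The Penalty and the True Submodel

The estimate $\hat\beta^n$ minimizes $-l_n(\beta)+\lambda_nJ_n^{ad}(\beta)$, where $l_n$ is the log-likelihood and

$$J_n^{ad}(\beta)=\sum_j\Big(\sum_{(r,s)\in D_j}w_{rs(j)}|\beta_{jr}-\beta_{js}|+b_j\sum_{r=1}^{k_j}w_{r(j)}|\beta_{jr}|\Big).$$

The outer sum runs over the modified coefficients, and $b_j\in\{0,1\}$. The set $D_j$ contains all pairs $r>s$ for a nominal $u_j$, and the pairs $(r,r-1)$ for an ordinal $u_j$. Each weight is inversely proportional to the absolute ML-estimate of the quantity it multiplies. Numbering the terms consecutively, we have

$$J_n^{ad}(\beta)=\sum_{m=1}^L\frac{\phi_m(n)}{|a_m^T\hat\beta^{ML}|}\,|a_m^T\beta|, \tag{1}$$

with fixed vectors $a_m\in\mathbb R^q$ and positive factors $\phi_m(n)$ that converge to limits in $(0,\infty)$.

From now on the $a_m$ are arbitrary, so every mixture of nominal and ordinal modifiers is covered. For discrete responses a denominator in (1) can vanish. The weight is then $\infty$, and we set $\infty\cdot0=0$. An estimate is any measurable choice of minimizer, defined arbitrarily if none exists.

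Let $A=(a_1,\dots,a_L)$ and let $\beta^*$ be the true parameter. Put $\theta^*=A^T\beta^*$, $\hat\theta^n=A^T\hat\beta^n$ and

$$\mathcal C=\{m:\theta_m^*\ne0\},\qquad \mathcal C_n=\{m:\hat\theta_m^n\ne0\}.$$

A subscript $\mathcal C$ selects the corresponding entries of a vector or columns of $A$. The true submodel is the linear space

$$\mathcal V=\{\beta\in\mathbb R^q: a_m^T\beta=0\text{ for all }m\notin\mathcal C\},$$

which contains $\beta^*$.

### 2.2 Regularity Conditions

We use two properties of the unpenalized likelihood.

**(A1)** The function $-l_n$ is convex and finite at $\beta^*$. It is set to $+\infty$ at inadmissible parameters.

**(A2)** There are a positive definite matrix $F$ and random vectors $S_n\xrightarrow{d}N(0,K)$ such that

$$l_n(\beta^*)-l_n(\beta^*+t/\sqrt n)=\tfrac12t^TFt-S_n^Tt+r_n(t),$$

where $r_n\to0$ in probability, uniformly on bounded sets.

In a correctly specified GLM, $S_n=s_n(\beta^*)/\sqrt n$ is the scaled score, $F=\lim F_n/n$ is the limiting Fisher information, and $K=F$.

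Oelker et al. assume convexity, three continuous derivatives, finite third moments, a centered score and a positive definite limit of $F_n/n$. They do so within standard ML theory (McCullagh, 1983; Fahrmeir and Kaufmann, 1985), leaving its uniformity requirements implicit. What they draw from that theory, in step (iii) of their proof, is the quadratic expansion and the normal limit of the score, that is, (A2). The Appendix derives (A2) from smoothness and moment conditions with the uniformity written out.

Asking for a uniform remainder in (A2) is no extra restriction. If convex random functions on an open convex set converge pointwise in probability to a finite nonrandom function, they converge in probability uniformly on compact subsets (Hjort and Pollard, 1993, Lemma 1). This applies to $\frac12t^TFt+r_n(t)$ whenever $l_n$ is finite on a fixed neighborhood of $\beta^*$.

### 2.3 Large Sample Properties

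Norms and orthogonality refer to the inner product $\langle s,t\rangle=s^TFt$. Let $P$ be the orthogonal projection onto $\mathcal V$, and let $Z_n=F^{-1}S_n$. If the columns of $U$ form a basis of $\mathcal V$, then

$$PZ_n=GS_n,\qquad G=U(U^TFU)^{-1}U^T,$$

with $G=0$ if $\mathcal V=\{0\}$.

Only the order of magnitude of the weights matters. We therefore consider

$$\mathcal M_n(\beta)=-l_n(\beta)+\sqrt n\sum_{m=1}^Lv_{nm}|a_m^T\beta| \tag{2}$$

with random weights $v_{nm}\in[0,\infty]$. The case $L=0$ is allowed.

**Proposition 1** *Assume (A1), (A2) and*

$$v_{nm}\xrightarrow{\mathbb P}0\quad(m\in\mathcal C),\qquad v_{nm}\xrightarrow{\mathbb P}\infty\quad(m\notin\mathcal C). \tag{3}$$

*Then, with probability tending to one, $\mathcal M_n$ has a minimizer and all its minimizers lie in $\mathcal V$. Every choice $\hat\beta^n$ of minimizer satisfies*

$$\sqrt n(\hat\beta^n-\beta^*)=GS_n+o_p(1).$$

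The idea fits into one line. Let $M(t)$ be the change in $\mathcal M_n$ when one moves from $\beta^*+PZ_n/\sqrt n$ by $t/\sqrt n$. We show that there is $\varepsilon_n=o_p(1)$ such that, with probability tending to one,

$$M(t)\ \ge\ M(Pt)+\|t-Pt\|\ \ge\ \tfrac12\|t\|^2-\varepsilon_n\qquad\text{for all }\|t\|\le1. \tag{4}$$

The first inequality puts the minimizers of $M$ into $\mathcal V$. The second puts them near $0$.

Applying Proposition 1 once without a penalty and once with penalty (1) gives the theorem of Oelker et al.

**Proposition 2** *Assume (A1) and (A2), and let $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$. Then the estimate with penalty (1) satisfies*

*(a)* $\sqrt n(\hat\theta^n_{\mathcal C}-\theta^*_{\mathcal C})\xrightarrow{d}N(0,\,A_{\mathcal C}^TGKGA_{\mathcal C})$,

*(b)* $\lim_{n\to\infty}\mathbb P(\mathcal C_n=\mathcal C)=1$.

*If $K=F$, the covariance matrix in (a) equals $A_{\mathcal C}^TGA_{\mathcal C}$.*

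The original statement also requires the proportion of observations on each level to have a limit in $(0,1)$. Once (A2) holds, this condition is not needed.

## 3 Alternative Proof Strategies

**Limit criterion and score equations.** Zou (2006) works in two stages. The rescaled criterion converges to a function that is infinite outside the true submodel, and epi-convergence results (Geyer, 1994; Knight and Fu, 2000) give the limit law of its minimizer. A limit law does not yield exact zeros, so a second argument is needed. It shows that the score equation of a wrongly selected coefficient would equate a stochastically bounded quantity with a diverging weight.

With fusion the second stage is harder. One score equation can contain several diverging weights with opposite signs, and these may cancel. Following Bondell and Reich (2009), Oelker et al. pick the largest wrongly selected term, reparametrize, sort the coefficients and differentiate under the resulting order constraints. They write this out for the nominal penalty.

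Our proof uses values of the penalty instead of its derivatives. Values are nonnegative and cannot cancel. The case analysis is replaced by the observation that $\sum_{m\notin\mathcal C}|a_m^Tt|$ is a norm on $\mathcal V^\perp$. No limit criterion is formed, so no theorem on the convergence of minimizers is needed.

**Rate first, projection afterwards.** Fan and Li (2001) take three steps. They construct a $\sqrt n$-consistent local optimum, show by expanding the score that setting the superfluous coordinates to zero improves the criterion, and derive normality from the remaining score equations. Hejný et al. (2025, Theorem 3.1) use a projection for general polyhedral penalties. Their penalty is non-adaptive and of order $\sqrt n$, so their theorem is a different one. The projection step follows separate proofs of consistency, rate and weak convergence, and it uses a Lipschitz condition on the remainder.

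In (4) the comparison with the projection holds on a whole ball and is itself what localizes the estimate. The penalized estimate therefore needs no preliminary rate. The required slope bound comes from convexity at three collinear points, so the score is never evaluated away from $\beta^*$. Since the ball is centered at the oracle's linear approximation, normality needs no further expansion.

## 4 Special Cases

The variants discussed by Oelker et al. after their theorem need no separate proofs. In each of them (A1), (A2) and the conditions on $\lambda_n$ remain in force.

*Oracle estimate and refitting.* The weights $v_{nm}=0$ on $\mathcal C$ and $v_{nm}=\infty$ off $\mathcal C$ define the ML-estimate in the true submodel. With $\mathcal C_n$ in place of $\mathcal C$ they define the ML-refit in the selected model, and they satisfy (3) by Proposition 2(b). By Proposition 1, both estimates differ from the penalized one by $o_p(n^{-1/2})$.

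*Estimated dispersion.* Replacing a dispersion parameter $\varphi>0$ by a positive consistent estimate $\hat\varphi$ amounts to multiplying all weights by $\hat\varphi/\varphi$. This preserves (3).

*Quasi-likelihood and misspecification.* The proofs do not require $l_n$ to be the true log-likelihood. If (A1) and (A2) hold around a target value $\beta^*$, Proposition 2 applies to the zeros and ties of that value, with the sandwich covariance given in (a).

## 5 Summary and Discussion

For a convex negative log-likelihood with the expansion (A2), the oracle property of the adaptive fusion penalty follows from (4). The scale level of the effect modifiers plays no role in the argument, and the limiting covariance comes out in closed form.

The limitations are those of the original result. The dimension and the true parameter are fixed, and the limiting information is nonsingular, so categorial main effects need an identifiable coding. No uniformity in $\beta^*$ is claimed; it fails already for the adaptive Lasso (Pötscher and Schneider, 2009).

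## Appendix

### Proof of Proposition 1

**(i) Centering.** Let $\bar\beta=\beta^*+PZ_n/\sqrt n$, a point of $\mathcal V$. Since $Z_n=O_p(1)$, conditions (A2) and (3) show that $\mathcal M_n(\bar\beta)$ and the weights $v_{nm}$, $m\in\mathcal C$, are finite with probability tending to one. On that event write

$$M(t)=\mathcal M_n(\bar\beta+t/\sqrt n)-\mathcal M_n(\bar\beta)=f(t)+g(t),\qquad g(t)=\sum_{m\notin\mathcal C}v_{nm}|a_m^Tt|.$$

Here $f$ collects the increments of $-l_n$ and of the penalty terms with $m\in\mathcal C$. Both $f$ and $g$ are convex, and $g$ vanishes on $\mathcal V$.

By (A2), applied at $PZ_n+t$ and at $PZ_n$, the increment of $-l_n$ equals

$$\tfrac12\|t\|^2-\langle Z_n,t-Pt\rangle+r_n(PZ_n+t)-r_n(PZ_n).$$

By the triangle inequality, the rest of $f(t)$ is at most $\sum_{m\in\mathcal C}v_{nm}|a_m^Tt|$ in absolute value. Using $Z_n=O_p(1)$ and (3), we obtain

$$\varepsilon_n:=\sup_{\|t\|\le2}\Big|f(t)-\tfrac12\|t\|^2+\langle Z_n,t-Pt\rangle\Big|\xrightarrow{\mathbb P}0. \tag{5}$$

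The sum $\sum_{m\notin\mathcal C}|a_m^Tt|$ depends only on $t-Pt$ and is a norm on $\mathcal V^\perp$. It is therefore at least $c\|t-Pt\|$ for a fixed $c>0$. The weights in $g$ diverge, so with probability tending to one

$$\varepsilon_n\le\tfrac14\qquad\text{and}\qquad g(t)\ge(\|Z_n\|+2)\,\|t-Pt\|\quad\text{for all }t. \tag{6}$$

The rest of the argument is deterministic and takes place on this event.

**(ii) Proof of (4).** Let $\|t\|\le1$ and $d=\|t-Pt\|\le1$. The first inequality is trivial if $d=0$. Otherwise write $t=Pt+de$ with a unit vector $e\perp\mathcal V$. The points $Pt-e$, $Pt$, $t$ lie on a line in this order and have norm at most $2$. Convexity and (5) give

$$\frac{f(t)-f(Pt)}{d}\ \ge\ f(Pt)-f(Pt-e)\ \ge\ -\tfrac12-\langle Z_n,e\rangle-2\varepsilon_n\ \ge\ -\|Z_n\|-1.$$

Multiplying by $d$ and adding the bound on $g(t)$ from (6) yields $M(t)\ge M(Pt)+d$.

For the second inequality, (5) and $d\ge d^2/2$ give

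$$M(Pt)+d=f(Pt)+d\ \ge\ \tfrac12\|Pt\|^2-\varepsilon_n+\tfrac12d^2=\tfrac12\|t\|^2-\varepsilon_n.$$

**(iii) Conclusion.** We have $M(0)=0$, while $M\ge\frac14$ on the unit sphere by (4). By convexity, $M>0$ outside the unit ball. By the first inequality in (4), it thus suffices to minimize over the closed unit ball of $\mathcal V$. There $M=f$ is continuous, because $f$ is convex and finite on the ball of radius $2$. Hence a global minimizer exists.

Every global minimizer $\hat t$ satisfies $\|\hat t\|\le1$, $M(\hat t)\le M(P\hat t)$ and $M(\hat t)\le0$. So (4) gives

$$\hat t=P\hat t\qquad\text{and}\qquad\|\hat t\|^2\le2\varepsilon_n.$$

Therefore $\hat\beta^n=\bar\beta+\hat t/\sqrt n$ lies in $\mathcal V$, and $\sqrt n(\hat\beta^n-\beta^*)=PZ_n+\hat t=GS_n+o_p(1)$. ∎

### Proof of Proposition 2

Proposition 1 with $L=0$ shows that the ML-estimate exists with probability tending to one and that $\sqrt n(\hat\beta^{ML}-\beta^*)=O_p(1)$. The criterion with penalty (1) has the form (2) with

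$$v_{nm}=\frac{\lambda_n\phi_m(n)}{\sqrt n\,|a_m^T\hat\beta^{ML}|}.$$

If $m\in\mathcal C$, then $|a_m^T\hat\beta^{ML}|\xrightarrow{\mathbb P}|\theta^*_m|>0$, and $\lambda_n/\sqrt n\to0$ gives $v_{nm}\xrightarrow{\mathbb P}0$. If $m\notin\mathcal C$, the denominator is $O_p(1)$, and $\lambda_n\to\infty$ gives $v_{nm}\xrightarrow{\mathbb P}\infty$. Thus Proposition 1 applies to $\hat\beta^n$.

**(a) Normality.** We have $\sqrt n(\hat\theta^n_{\mathcal C}-\theta^*_{\mathcal C})=A_{\mathcal C}^TGS_n+o_p(1)$, and Slutsky's theorem gives the stated limit. For $K=F$, use $GFG=G$.

**(b) Selection.** With probability tending to one $\hat\beta^n\in\mathcal V$, which means $\mathcal C_n\subseteq\mathcal C$. By (a), $\hat\theta^n_m\xrightarrow{\mathbb P}\theta^*_m\ne0$ for each $m\in\mathcal C$. So $\mathcal C\subseteq\mathcal C_n$ also holds with probability tending to one. ∎

### Verification of (A2)

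This part is classical and does not involve the penalty. Let $|\cdot|$ denote the Euclidean norm of the entries of an array. Suppose $l_n=\sum_{i=1}^n\ell_i$, with independent terms that are three times continuously differentiable on a fixed ball $B$ around $\beta^*$. Suppose $\mathbb E\nabla\ell_i(\beta^*)=0$, and that

$$F_n=\operatorname{cov}s_n(\beta^*)=-\mathbb E\nabla^2l_n(\beta^*)$$

satisfies $F_n/n\to F$ with $F$ positive definite. Let the moment conditions hold on average:

$$\frac1n\sum_{i=1}^n\mathbb E\Big(|\nabla\ell_i(\beta^*)|^3+|\nabla^2\ell_i(\beta^*)|^2+\sup_B|\nabla^3\ell_i|\Big)=O(1). \tag{7}$$

The three terms in (7) give, in turn:

- $S_n=s_n(\beta^*)/\sqrt n\xrightarrow{d}N(0,F)$, by Lyapunov's theorem;
- $-\nabla^2l_n(\beta^*)/n\xrightarrow{\mathbb P}F$, by Chebyshev's inequality;
- $\sup_B|\nabla^3l_n|=O_p(n)$, by Markov's inequality.

For fixed $R$ and large $n$, Taylor's formula now yields

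$$\sup_{|t|\le R}|r_n(t)|\le\frac{R^2}{2}\Big|\frac{\nabla^2l_n(\beta^*)}{n}+F\Big|+\frac{R^3}{6n^{3/2}}\sup_B|\nabla^3l_n|\xrightarrow{\mathbb P}0,$$

which is (A2). For identically distributed observations the first two terms in (7) can be dropped, since the ordinary central limit theorem and law of large numbers apply.

In a GLM with design vectors $\xi_i$, we have $\ell_i(\beta)=\{y_i\gamma_1(\xi_i^T\beta)-\gamma_2(\xi_i^T\beta)\}/\varphi_i$ up to a constant, where $\gamma_1,\gamma_2$ are determined by the family and the link. Suppose, for example, that $\xi_i$ and $1/\varphi_i$ are bounded, and that the true predictors stay in a compact subset of an open interval on which $\gamma_1,\gamma_2$ have three continuous derivatives. For small $B$, every derivative in (7) is then bounded by a constant times $1+|y_i|$. Hence bounded third moments of the responses imply (7).
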